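\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathcal P}
\newcommand{\FF}{\mathcal F}
\newcommand{\LL}{\mathcal L}
\newcommand{\UU}{\mathcal U}
\newcommand{\bh}{\boldsymbol h}
\newcommand{\by}{\boldsymbol y}
\newcommand{\bu}{\boldsymbol u}
\newcommand{\bpi}{\boldsymbol\pi}
\newcommand{\poly}{\operatorname{poly}}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\title{On the Identifiability of Latent Class Models with Dependent Sources for Multiple-Systems Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sharp condition known for a latent class model to identify a population size assumes that sources are independent within classes. We remove this assumption. Suppose that there are at most $J$ classes, each following its own unknown, strictly positive log-linear model in which every interaction involves at most $d$ sources. We prove that the population size is identifiable, with no separation or genericity conditions, if and only if the number of sources reaches a finite threshold. This threshold exceeds $d(2J-1)$ and, for fixed $d$, is bounded by a polynomial in $J$, although our polynomial has large degree. When the class-specific interactions follow a known decomposable graph we obtain the exact condition: some $2J$ sources must be pairwise nonadjacent.
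\end{abstract}

\section{Introduction}
Multiple-systems estimation, or capture-recapture, infers the size of a population from the overlaps among $K$ incomplete sources. It is a standard tool in epidemiology and in the study of human rights violations. Two features of real sources distort these overlaps. One is heterogeneity: some people are easier to find than others, for unrecorded reasons. The other is dependence: one agency refers cases to another, or contact with one makes a person avoid the rest. A model for either feature can support consistent estimation only if it is identifiable, meaning that the distribution of the observed overlaps determines the probability of being missed \citep{Link,ASW}.

Each feature is understood on its own. A log-linear model with all interactions among at most $d$ sources is identifiable exactly when $K\geq d+1$ \citep{Fienberg}. Building on \citet{Holzmann}, \citet{AG} showed that a model with $J$ distinct latent classes, within which sources are independent, is identifiable exactly when $K\geq 2J$. Models with both features have long been fitted \citep{BF,SvdH,FB}, but we know of no comparable theory for them. \citet{FB} suggest checking local identifiability numerically. The results of \citet{AMR} and \citet{SV} concern a fully observed table, are generic or local, and rest on conditional independences. \citet{DRK} combine dependence with heterogeneity that is explained by observed covariates. If every source may interact with every other, differently in each latent class, it is not evident that any number of sources is enough.

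In this paper we prove that, for each fixed interaction order $d$, polynomially many sources in $J$ are enough. The only other assumption is that every inclusion pattern has positive probability in every class. The interactions may be dense, of either sign and arbitrarily strong, and the classes may be arbitrarily similar. The population size is determined even though the classes need not be. We also give a second, explicit bound, which reduces to $d+1$ when $J=1$ and to $2J$ when $d=1$, and we show that more than $d(2J-1)$ sources are necessary. We do not determine the exact threshold in general. For a known decomposable dependence graph we do, and for unknown graphs of bounded degree we determine it within a factor of two.

\section{Preliminaries}
\subsection{Model Description}
Each of the $N$ members of a closed population has an inclusion pattern in $H=\{0,1\}^K$, whose $k$th entry records whether source $k$ sampled that individual. The patterns are independent draws from a distribution $\bpi=(\pi_{\bh})_{\bh\in H}$. We observe the number of individuals with each pattern in $H^*=H\setminus\{0\}$, and wish to estimate $N$. We identify a binary vector with the set of positions of its ones.

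A function $u:H\to(0,\infty)$ has \emph{order $d$} if there are real numbers $\theta_T$ such that
\begin{equation}
\label{eq:loglin}
\log u(\bh)=\sum_{T\subseteq\{1,\ldots,K\},\ |T|\leq d}\theta_T\prod_{k\in T}h_k .
\end{equation}
Distributions of order $1$ have independent sources, and distributions of order $2$ allow all two-way interactions. We study the family
\[
\PP_{J,d}=\Big\{\sum_{j=1}^J\nu_jp_j\ \Big|\ \nu_j\geq0,\ \sum_{j=1}^J\nu_j=1,\ \text{each $p_j$ is a distribution on $H$ of order $d$}\Big\}.
\]
Class $j$ has its own parameters $\theta_{j,T}$, which are unrestricted.

\subsection{Identifiability of the Population Size}
Given the number of observed individuals, the observed counts are multinomial with probabilities $\tilde\bpi=(\pi_{\bh}/(1-\pi_0))_{\bh\in H^*}$. We use the notion of identifiability of \citet{Link} and \citet{AG}.

\begin{definition}
\label{def:ident}
A family $\PP$ of strictly positive distributions on $H$ is identifiable if $\pi_0=\pi'_0$ for all $\bpi,\bpi'\in\PP$ with $\tilde\bpi=\tilde\bpi'$.
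\end{definition}

\subsection{Motivating Example: Classes that Cannot be Recovered}
\citet{AG} identifies $\pi_0$ by first identifying the classes. With dependent sources this route is closed. For $a(\bh)=\sum_{k\geq2}a_kh_k$, with all $a_k\neq0$, we have
\[
1+e^{a(\bh)}=e^{h_1a(\bh)}+e^{(1-h_1)a(\bh)}\qquad(\bh\in H).
\]
After normalization, the left side describes two classes with independent sources. The right side describes two other classes, in which source $1$ interacts with every other source. However large $K$ is, even the complete table determines neither the classes nor the dependence graph. We therefore need an argument aimed directly at the missing cell.

\section{Verifying Identifiability via Exponential Sums}
Call $f:H\to\R$ a \emph{spike} if it vanishes on $H^*$ and $f(0)\neq0$.

\begin{lemma}
\label{lem:spike}
A family $\PP$ of strictly positive distributions is not identifiable iff $\bpi-A\bpi'$ is a spike for some $\bpi,\bpi'\in\PP$ and $A>0$.
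\end{lemma}
\begin{proof}
The function $\bpi-A\bpi'$ vanishes on $H^*$ iff $\tilde\bpi=\tilde\bpi'$ and $A=(1-\pi_0)/(1-\pi'_0)$. Its entries sum to $1-A$, so its value at $0$ is then $1-A$. This is nonzero iff $\pi_0\neq\pi_0'$.
\end{proof}

Let $\FF(r,d)$ be the set of real linear combinations of at most $r$ functions of order $d$. By Lemma \ref{lem:spike}, $\PP_{J,d}$ is identifiable whenever $\FF(2J,d)$ contains no spike. Define
\[
\kappa_0(r)=1,\qquad \kappa_d(r)=\sum_{s=1}^r\kappa_{d-1}(s!)\quad(d\geq1),
\]
so that $\kappa_1(r)=r$, $\kappa_2(r)=1!+\cdots+r!$ and $\kappa_d(2)=d+1$.

\begin{theorem}
\label{thm:sums}
(a) For $r\geq1$ and $d\geq0$, $\FF(r,d)$ contains no spike if $K\geq\kappa_d(r)$.

(b) For each $d\geq1$ there is an integer $\gamma_d$ such that, for all $r\geq2$, $\FF(r,d)$ contains no spike if $K\geq r^{\gamma_d}$.
\end{theorem}
\begin{proof}
We prove (a) by induction on $d$. Members of $\FF(r,0)$ are constant, which settles $d=0$. Let $d\geq1$ and suppose that $f=\sum_{j=1}^rc_ju_j$ is a spike, where each $u_j$ has order $d$. Write $\bu(\bh)=(u_1(\bh),\ldots,u_r(\bh))$. Choose disjoint sets of sources $B_1,\ldots,B_r$ with $|B_s|=\kappa_{d-1}(s!)$. We claim that, for $0\leq s\leq r$, the vectors $\bu(\bh)$ with $\bh\subseteq B_1\cup\cdots\cup B_s$ span a space of dimension at least $s+1$. For $s=r$ this is impossible in $\R^r$.

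The claim holds for $s=0$, since $\bu(0)\neq0$. Suppose that it holds for $s-1$. After relabelling the $u_j$, there are $\bh_1,\ldots,\bh_s\subseteq B_1\cup\cdots\cup B_{s-1}$ such that
\[
g(\by)=\det\left[\frac{u_j(\bh_i+\by)}{u_j(\by)}\right]_{i,j=1}^s\qquad(\by\subseteq B_s)
\]
is nonzero at $\by=0$. Each entry has order $d-1$ as a function of $\by$, because the terms of degree $d$ cancel in its logarithm. Hence $g\in\FF(s!,d-1)$, and by induction $g(\by)\neq0$ for some nonempty $\by\subseteq B_s$. The $s$ vectors $\bu(\bh_i+\by)$ are then linearly independent. They are orthogonal to $(c_1,\ldots,c_r)$, whereas $\bu(0)$ is not. This proves the claim for $s$.

Part (b) is proved in Appendix 3, using lemmas from Appendices 1 and 2.
\end{proof}

For $d=1$, the proof of (a) is close to rank arguments for mixtures of product distributions \citep{GS}. Its bound is an iterated factorial, and part (b) needs a different idea. We compare the terms of a spike in pairs. If the ratio of two terms takes very many values, then the parameters lie in a continuous family of solutions along which that ratio varies, and differentiating along the family separates the terms. If the ratio takes few values, then we can group sources so that it depends only on numbers of groups. A bound on the real zeros of exponential sums then separates the terms.

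A related question, with terms $(-1)^{q}$ for quadratic polynomials $q$ over the field of two elements, is studied in complexity theory \citep{Filmus}. Our proof of (b) uses real exponents and does not apply there.

\section{When are Latent Class Models with Dependent Sources Identifiable?}
\subsection{The Answer}

\begin{theorem}
\label{thm:main}
For all $J,d\geq1$ there is an integer $K^*(J,d)$ such that $\PP_{J,d}$ is identifiable iff $K\geq K^*(J,d)$. It satisfies
\[
d(2J-1)+1\ \leq\ K^*(J,d)\ \leq\ \min\{\kappa_d(2J),\ (2J)^{\gamma_d}\},
\]
where $\gamma_d$ depends only on $d$. In particular $K^*(J,1)=2J$ and $K^*(1,d)=d+1$.
\end{theorem}
\begin{proof}
Lemma \ref{lem:spike} and Theorem \ref{thm:sums} give identifiability once $K$ reaches the upper bound. Restricting to $h_K=0$ takes a spike to a spike, and takes a member of $\PP_{J,d}$ to a positive multiple of a member of the same family on $K-1$ sources. Nonidentifiability therefore passes from $K$ to $K-1$, so a threshold exists.

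For the lower bound we apply to groups of sources the binomial identity used by \citet{Tahmasebi} and \citet{AG}. If $K\leq d(2J-1)$, partition the sources into at most $2J-1$ groups of size at most $d$. Let $s(\bh)$ be the number of groups that meet $\bh$. It is a sum of functions of single groups, so $i^{s(\bh)}$ has order $d$ for each $i\geq1$. Since $\sum_{i=0}^{2J}(-1)^i\binom{2J}{i}P(i)=0$ for every polynomial $P$ of degree less than $2J$,
\begin{equation}
\label{eq:counter}
\sum_{j=1}^J\binom{2J}{2j-1}(2j-1)^{s(\bh)}-\sum_{j=1}^J\binom{2J}{2j}(2j)^{s(\bh)}=I(\bh=0).
\end{equation}
Both sums are positive multiples of members of $\PP_{J,d}$, and Lemma \ref{lem:spike} applies.
\end{proof}

For sampling probabilities in $(0,1)$, the case $d=1$ recovers the theorem of \citet{AG} without its requirement that the classes differ on every source.

\subsection{When Fewer Sources Suffice}
A distribution of the form \eqref{eq:loglin}, of any order, \emph{follows} a graph $G$ on the sources if $\theta_T=0$ whenever $T$ is not a clique of $G$. Let $\alpha(G)$ be the largest number of pairwise nonadjacent sources.

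\begin{theorem}
\label{thm:structured}
Consider mixtures of at most $J$ strictly positive classes.

(a) For a fixed graph $G$, the family of all such mixtures whose classes follow $G$ is identifiable if $2J\leq\alpha(G)$. It is not identifiable if $2J-1$ cliques cover the sources. If $G$ is perfect, and in particular if it is decomposable, the family is identifiable iff $2J\leq\alpha(G)$.

(b) The family in which each class follows its own unknown graph of maximum degree at most $\Delta$ is identifiable if $K>(2\Delta+1)(2J-1)$. It is not identifiable if $K\leq(\Delta+1)(2J-1)$.

(c) The subfamily of $\PP_{J,2}$ in which the unknown two-way interactions are the same in all classes is identifiable if $K\geq2J^2+1$.
\end{theorem}
\begin{proof}
The negative statements follow from \eqref{eq:counter}, with cliques as the groups in (a) and groups of size at most $\Delta+1$ in (b). A perfect graph can be covered by $\alpha(G)$ cliques \citep{Lovasz}.

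For the positive statements in (a) and (b), let $f=\sum_{j=1}^{2J}c_jp_j$ vanish on $H^*$, where $p_j$ follows $G_j$. Choose distinct sources $k_1,\ldots,k_{2J}$ such that, for all $i\neq j$, $k_i$ and $k_j$ are adjacent in neither $G_i$ nor $G_j$. In (a) these exist by assumption. In (b) they can be chosen in turn, since each earlier choice excludes at most $2\Delta+1$ sources. On patterns contained in $\{k_1,\ldots,k_{2J}\}$, switching $h_{k_j}$ from $0$ to $1$ multiplies $p_j$ by a constant $a_j>0$. Summing first over $h_{k_j}$ in the term $p_j$ gives
\[
f(0)=\sum_{\bh\subseteq\{k_1,\ldots,k_{2J}\}}f(\bh)\prod_{j=1}^{2J}(-1/a_j)^{h_{k_j}}=0.
\]

For (c), write $\bpi=e^{q}F$ and $\bpi'=e^{q'}F'$, where $q,q'$ are quadratic and $F,F'\in\FF(J,1)$. Suppose that $\bpi=A\bpi'$ on $H^*$. The function
\[
\by\mapsto e^{-q(0,\by)-q'(0,\by)}\{\pi_{(0,\by)}\pi'_{(1,\by)}-\pi_{(1,\by)}\pi'_{(0,\by)}\}\qquad(\by\in\{0,1\}^{K-1})
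\]
belongs to $\FF(2J^2,1)$ and vanishes for $\by\neq0$. By Theorem \ref{thm:sums}(a) it vanishes at $0$. Since $\pi_{(1,0)}=A\pi'_{(1,0)}>0$, we obtain $\pi_0=A\pi'_0$, so $\bpi-A\bpi'$ is not a spike.
\end{proof}

Definition \ref{def:ident} allows no exceptional parameter values. If a null set of populations may be ignored, then for fixed $d$ a number of sources of order $\log J$ suffices.

\begin{theorem}
\label{thm:generic}
Let $p=\sum_{i=0}^d\binom Ki$, and suppose that $2^K>Jp(1+\log_2p)$. For Lebesgue-almost every value of the parameters of $\bpi\in\PP_{J,d}$, every $\bpi'\in\PP_{J,d}$ with $\tilde\bpi'=\tilde\bpi$ has $\pi'_0=\pi_0$.
\end{theorem}
\begin{proof}
The positive multiples of members of $\PP_{J,d}$ are the tables $\mu_{\bh}=\sum_j\prod_{T\subseteq\bh,|T|\leq d}b_{j,T}$ with all $b_{j,T}>0$. The cells are polynomials of degree at most $p$ in $Jp$ variables. Choose $v\leq Jp$ cells that form a transcendence basis of the field generated over $\C$ by all the cells. That field has degree at most $p^v$ over the field of the chosen cells, as one sees by completing the basis with some of the $b_{j,T}$ and applying B\'ezout's theorem.

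Adjoin the other $2^K-v$ cells one at a time. Each proper extension at least doubles the degree, and $2^K-v>v\log_2p$. Hence some cell is a rational function of the others. The set of tables is invariant under replacing any $h_k$ by $1-h_k$, so the same is true of $\mu_0$. Thus there are polynomials $\Phi,\Psi$ in the cells of $H^*$ such that $\Phi\mu_0=\Psi$ for every table, and $\Phi\neq0$ for almost every $b$. A table with $\Phi\neq0$ agrees at $0$ with any table that agrees with it on $H^*$.
\end{proof}

\subsection{The Implications for the Use of Latent Class Models}
Independence within classes is hard to defend when sources exchange information. Theorem \ref{thm:main} shows that, given enough sources, identifiability does not depend on it. It can be replaced by a bound on the order of the interactions, without specifying which sources interact. Table \ref{tab:two} collects our bounds for two classes.

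\begin{table}[ht]
\centering
\caption{Numbers of sources for identifiability with two strictly positive classes}
\label{tab:two}
\begin{tabular}{lcc}
Dependence within classes & Necessary & Sufficient\\
None & 4 & 4\\
First-order Markov chains in a known order & 7 & 7\\
All two-way interactions, common to the classes & 4 & 9\\
Unknown class-specific graphs of maximum degree one & 7 & 10\\
All two-way interactions, class-specific & 7 & 33
\end{tabular}
\end{table}

Dependence has a price. Four sources identify two classes under independence, but by Theorem \ref{thm:structured}(a) a single class-specific interaction destroys this, even if we know where it is. A mixture of $J$ first-order Markov chains with occasion-specific transitions, a natural model for short-term behavioural response, is identifiable exactly when $K\geq4J-1$. For the last row of the table, Theorem \ref{thm:generic} shows that ten sources suffice for almost every population.

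The bounds on $J$ and $d$ remain assumptions about the unobserved individuals, and need substantive justification \citep{ASW}. Our results exclude structural zeros and say nothing about the precision of estimates. The exponent $\gamma_d$ that our proof yields is very large, so the explicit bounds are the relevant ones for small $J$. We do not know whether $K^*(J,d)$ grows linearly in $J$.

\begin{thebibliography}{99}
\bibitem[Aleshin-Guendel(2020)]{AG} Aleshin-Guendel, S. (2020). On the identifiability of latent class models for multiple-systems estimation. arXiv:2008.09865.
\bibitem[Aleshin-Guendel et al.(2021)]{ASW} Aleshin-Guendel, S., Sadinle, M. \& Wakefield, J. (2021). The central role of the identifying assumption in population size estimation. arXiv:2101.09304.
\bibitem[Allman et al.(2009)]{AMR} Allman, E. S., Matias, C. \& Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37, 3099--3132.
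\bibitem[Bartolucci \& Forcina(2001)]{BF} Bartolucci, F. \& Forcina, A. (2001). Analysis of capture-recapture data with a Rasch-type model allowing for conditional dependence and multidimensionality. \emph{Biometrics} 57, 714--719.
\bibitem[Beauzamy et al.(1990)]{BBEM} Beauzamy, B., Bombieri, E., Enflo, P. \& Montgomery, H. L. (1990). Products of polynomials in many variables. \emph{J. Number Theory} 36, 219--245.
\bibitem[Birch(1957)]{Birch} Birch, B. J. (1957). Homogeneous forms of odd degree in a large number of variables. \emph{Mathematika} 4, 102--105.
\bibitem[Brownawell \& Masser(1986)]{BM} Brownawell, W. D. \& Masser, D. W. (1986). Vanishing sums in function fields. \emph{Math. Proc. Camb. Phil. Soc.} 100, 427--434.
\bibitem[Dulce Rubio \& Kennedy(2024)]{DRK} Dulce Rubio, M. \& Kennedy, E. H. (2024). Population size estimation with many lists and heterogeneity: a conditional log-linear model among the unobserved. arXiv:2407.03539.
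\bibitem[Erd\H{o}s \& Rado(1960)]{ER} Erd\H{o}s, P. \& Rado, R. (1960). Intersection theorems for systems of sets. \emph{J. London Math. Soc.} 35, 85--90.
\bibitem[Fienberg(1972)]{Fienberg} Fienberg, S. E. (1972). The multiple recapture census for closed populations and incomplete $2^k$ contingency tables. \emph{Biometrika} 59, 591--603.
\bibitem[Filmus et al.(2014)]{Filmus} Filmus, Y., Hatami, H., Heilman, S., Mossel, E., O'Donnell, R., Sachdeva, S., Wan, A. \& Wimmer, K. (2014). Real analysis in computer science: a collection of open problems. Simons Institute.
\bibitem[Forcina \& Bartolucci(2021)]{FB} Forcina, A. \& Bartolucci, F. (2021). Estimating the size of a closed population by modeling latent and observed heterogeneity. arXiv:2106.03811.
\bibitem[Gordon \& Schulman(2022)]{GS} Gordon, S. L. \& Schulman, L. J. (2022). Hadamard extensions and the identification of mixtures of product distributions. \emph{IEEE Trans. Inform. Theory} 68, 4085--4089.
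\bibitem[Heintz(1983)]{Heintz} Heintz, J. (1983). Definability and fast quantifier elimination in algebraically closed fields. \emph{Theoret. Comput. Sci.} 24, 239--277.
\bibitem[Holzmann et al.(2006)]{Holzmann} Holzmann, H., Munk, A. \& Zucchini, W. (2006). On identifiability in capture-recapture models. \emph{Biometrics} 62, 934--936.
\bibitem[Kuperberg et al.(2017)]{KLP} Kuperberg, G., Lovett, S. \& Peled, R. (2017). Probabilistic existence of regular combinatorial structures. \emph{Geom. Funct. Anal.} 27, 919--972.
\bibitem[Link(2003)]{Link} Link, W. A. (2003). Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. \emph{Biometrics} 59, 1123--1130.
\bibitem[Lov\'asz(1972)]{Lovasz} Lov\'asz, L. (1972). Normal hypergraphs and the perfect graph conjecture. \emph{Discrete Math.} 2, 253--267.
\bibitem[P\'olya(1922)]{Polya} P\'olya, G. (1922). On the mean-value theorem corresponding to a given linear homogeneous differential equation. \emph{Trans. Amer. Math. Soc.} 24, 312--324.
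\bibitem[Stanghellini \& van der Heijden(2004)]{SvdH} Stanghellini, E. \& van der Heijden, P. G. M. (2004). A multiple-record systems estimation method that takes observed and unobserved heterogeneity into account. \emph{Biometrics} 60, 510--516.
\bibitem[Stanghellini \& Vantaggi(2013)]{SV} Stanghellini, E. \& Vantaggi, B. (2013). Identification of discrete concentration graph models with one hidden binary variable. \emph{Bernoulli} 19, 1920--1937.
\bibitem[Tahmasebi et al.(2018)]{Tahmasebi} Tahmasebi, B., Motahari, S. A. \& Maddah-Ali, M. A. (2018). On the identifiability of finite mixtures of finite product measures. arXiv:1807.05444.
\bibitem[Voorhoeve \& van der Poorten(1975)]{VvdP} Voorhoeve, M. \& van der Poorten, A. J. (1975). Wronskian determinants and the zeros of certain functions. \emph{Indag. Math.} 37, 417--424.
\end{thebibliography}

\appendix
\section*{Appendix 1}
Throughout the appendices $d\geq1$ is fixed, and $\poly(\cdot)$ denotes a polynomial that depends only on $d$. Polynomials in binary variables are written in multilinear form, with $x^T=\prod_{k\in T}x_k$. The monomials of a polynomial are those with nonzero coefficient, and its \emph{leading form} is its homogeneous part of highest degree.

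To \emph{delete} a variable is to set it to zero. To \emph{pass to blocks} $S_1,\ldots,S_m$, which are disjoint nonempty sets of variables, is to delete all other variables and equate the variables within each block. Neither operation raises the degree of a polynomial, and both take spikes to spikes.

The first lemma is a standard application of Wronskians \citep{VvdP}.

\begin{lemma}
\label{lem:zeros}
If $P_1,\ldots,P_r$ are real polynomials of degree at most $d$ in one variable, then a real linear combination of the $e^{P_j}$ either vanishes identically or has fewer than $dr^4$ real zeros.
\end{lemma}
\begin{proof}
Combine terms whose exponents differ by a constant. The remaining exponentials are linearly independent, by their growth at infinity. The Wronskian of the first $i$ of them is therefore a positive function times a nonzero polynomial, of degree at most $d\binom i2$. Together these Wronskians have $z\leq d(r^3-r)/6$ real zeros. On an interval where none of them vanishes, a nontrivial combination has at most $r-1$ zeros \citep{Polya}. The total is at most $z+(z+1)(r-1)<dr^4$.
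\end{proof}

\begin{lemma}
\label{lem:product}
Let $g_1,\ldots,g_n$ be nonzero homogeneous multilinear polynomials over a field of characteristic zero, each of degree at most $d$, whose degrees sum to at most $D$. If each nonconstant $g_i$ has $R_0>4D^d$ pairwise disjoint monomials, then $g_1\cdots g_n$ has a square-free monomial.
\end{lemma}
\begin{proof}
The coefficients generate a field that embeds in $\C$, so we work over $\C$. By induction it suffices to show that $Pg$ has a square-free monomial when $P\neq0$ is homogeneous and multilinear of degree at most $D$, and $g=\sum_Tg_Tx^T$ is one of the $g_i$, of degree $e\geq1$. Suppose that it has none.

Let $U$ be the union of $R_0$ disjoint monomials of $g$. Keep only the terms of $P$ and $g$ of highest degree in the variables of $U$, and then extract from $P$ a nonzero coefficient of a monomial in the other variables. This reduces us to the case where all variables lie in $U$. Clearly $P$ cannot now be constant.

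We next balance the coefficients, as in matrix scaling. The function
\[
t\mapsto\log\sum_T|g_T|^2\exp\Big(\sum_{k\in T}t_k\Big)-\frac1{R_0}\sum_{k\in U}t_k
\]
is bounded below, because the sum over $T$ is at least the geometric mean of the $R_0$ disjoint terms. Its gradient is therefore arbitrarily small somewhere. Use the Hermitian norm in which monomials are orthogonal and $\|\prod_kx_k^{a_k}\|^2=\prod_ka_k!$. Write $P_{[k]}$ and $g_{[k]}$ for the derivatives with respect to $x_k$. After multiplying each $x_k$ by $\exp(t_k/2)$ and normalizing, we may assume that $\|g\|=1$ and $\|g_{[k]}\|^2\leq2/R_0$ for every $k$.

For homogeneous $Q,Q'$ of degrees $a,a'$, the inequalities of \citet{BBEM} read $\|Q\|^2\|Q'\|^2\leq\|QQ'\|^2\leq\binom{a+a'}{a}\|Q\|^2\|Q'\|^2$. Every monomial of $Pg$ is divisible by some $x_k^2$, and the part divisible by $x_k^2$ is $x_k^2P_{[k]}g_{[k]}$. Since $\binom{D+e-2}{e-1}\leq D^{e-1}$ and $\sum_k\|P_{[k]}\|^2\leq D\|P\|^2$,
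\[
\|P\|^2\leq\|Pg\|^2\leq2\sum_k\|P_{[k]}g_{[k]}\|^2\leq\frac{4D^{e}}{R_0}\|P\|^2<\|P\|^2,
\]
a contradiction.
\end{proof}

\begin{lemma}
\label{lem:kernel}
For $M\geq1$ there is $M_0=\poly(M)$ with the following property. Let $\sum_T\theta_Tx^T$ be a real polynomial of degree at most $d$ with $M_0$ pairwise disjoint nonconstant monomials. Then there are pairwise disjoint sets $C,P_1,\ldots,P_M$, with $|C|<d$ and $1\leq|P_a|\leq d$, such that
\[
\sum_{\emptyset\neq T\subseteq S}\theta_{C\cup T}\neq0
\]
for every nonempty union $S$ of the $P_a$. We call $C$ the kernel and the $P_a$ its petals.
\end{lemma}
\begin{proof}
Put $M_d=1$ and $M_i=2M(2^{d+1}dM_{i+1}+1)$ for $0\leq i<d$. Let $\LL(C)$ consist of the nonempty sets $T$, disjoint from $C$, with $\theta_{C\cup T}\neq0$. Choose $C$ of largest size $i\leq d$ such that $\LL(C)$ has $M_i$ disjoint members. The empty set qualifies, and necessarily $i<d$. Take these members $P_a$ to be minimal in $\LL(C)$ under inclusion.

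By the choice of $C$, for each nonempty $T'\subseteq P_a$ some set $X(T')$ of at most $dM_{i+1}$ variables meets every member of $\LL(C\cup T')$. Draw an arrow from $P_a$ to each other $P_b$ that meets one of these sets. Out-degrees are at most $2^ddM_{i+1}$, so we can select $M_i/(2^{d+1}dM_{i+1}+1)=2M$ of the $P_a$ with no arrows among them.

Let $T\in\LL(C)$ lie in their union and meet $P_a$. If $T\not\subseteq P_a$, then $T\setminus P_a$ meets $X(T\cap P_a)$, which gives an arrow. So $T\subseteq P_a$, and $T=P_a$ by minimality. It remains to keep $M$ selected sets for which $\theta_{C\cup P_a}$ has the same sign.
\end{proof}

\section*{Appendix 2}
Here we show that a polynomial with few values becomes symmetric on suitable blocks. A \emph{swap} is a vector $S-S'\in\R^M$, where $S$ and $S'$ are disjoint sets of equal size, possibly empty. The removal of cross terms in the next proof is modelled on the diagonalization of forms in \citet{Birch}.

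\begin{lemma}
\label{lem:forms}
Let $1\leq e\leq d$ and $\eta,L\geq1$ be integers. Let $B$ be an $e$-linear map from $(\R^M)^e$ to a real vector space, taking at most $2^\eta$ values on $e$-tuples of swaps with disjoint supports. If $M\geq\poly(\eta,L)$, there are blocks $S_1,\ldots,S_L$ of equal size such that
\begin{equation}
\label{eq:array}
B(S_{a_1}-S_{b_1},\ldots,S_{a_e}-S_{b_e})=0
\end{equation}
whenever the $2e$ indices are distinct.
\end{lemma}
\begin{proof}
We may assume that $L\geq2e$. For $e=1$, $B$ takes at most $2^\eta$ values on sets of size $\eta$, since any two such sets differ by a swap. If $M\geq2L\eta^2$, one value is taken on at least $2^{-\eta}\binom M\eta>\eta!(L-1)^\eta$ of them. The sunflower lemma \citep{ER} states that so many sets of size $\eta$ include $L$ whose pairwise intersections all coincide. Removing the common intersection gives the blocks.

Now let $e>1$, and assume the lemma for smaller $e$. By multilinearity, property \eqref{eq:array} persists if we form new blocks from equally many old ones. Divide the variables into $U$ stages, with $U$ to be specified. In stages $u=1,\ldots,U$ in turn, we choose blocks $S_{u,1},\ldots,S_{u,L}$ of equal size. We require that $B$ vanish on each disjointly supported tuple of differences $S_{u',a}-S_{u',b}$, $u'\leq u$, that involves both stage $u$ and an earlier stage.

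To achieve this, fix $1\leq i<e$ and fill $e-i$ arguments of $B$ with disjointly supported differences from earlier stages, in all possible ways. The results together form an $i$-linear map on stage $u$. It satisfies the hypothesis with $\eta$ replaced by $2^e(UL^2)^e\eta$. Apply the induction hypothesis for $i=1,\ldots,e-1$ in succession, each time to the blocks already obtained. This composes fewer than $d$ polynomial bounds, so stages of size $\poly(\eta,L,U)$ suffice.

For a set $\UU$ of stages, let $\Gamma(\UU)$ be the array of left sides of \eqref{eq:array}, over distinct indices, for the sets $S_a=\bigcup_{u\in\UU}S_{u,a}$. Cross terms vanish, so $\Gamma(\UU)=\sum_{u\in\UU}\Gamma(\{u\})$. The array takes at most $2^{L^{2e}\eta}$ values, and so its linear extension takes at most $2^{2L^{2e}\eta}$ values on swaps of stages.

By \citet{KLP}, for an absolute constant $c$ there is a nonempty set $\Sigma$ of at most $(cL)^{2ce}$ permutations of $\{1,\ldots,L\}$ under which the image of each $2e$-tuple of distinct indices is uniform on all such tuples. Choose $U=\poly(\eta,L)$ so that the case $e=1$ gives disjoint nonempty sets of stages $\UU_\sigma$, $\sigma\in\Sigma$, with a common array $\Gamma$. Put
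\[
S_a=\bigcup_{\sigma\in\Sigma}\ \bigcup_{u\in\UU_\sigma}S_{u,\sigma(a)}.
\]
These blocks have equal size. The left side of \eqref{eq:array} is the sum over $\sigma$ of the entries of $\Gamma$ at $(\sigma(a_1),\sigma(b_1),\ldots,\sigma(a_e),\sigma(b_e))$. It is thus a multiple of the sum of all entries of $\Gamma$. That sum is zero, because exchanging the first two indices changes the sign of an entry.
\end{proof}

\begin{lemma}
\label{lem:symm}
Let $q$ be a vector of real polynomials of degree at most $d$ in binary variables, taking at most $2^\eta$ values. Suppose that the variables consist of at most $m$ free variables and at most $m$ families of $M$ variables each. If $M\geq\poly(m,\eta,L)$, we can pass to $L$ blocks within each family, retaining the free variables, so that $q$ is invariant under permuting the blocks of any one family.
\end{lemma}
\begin{proof}
A polynomial of degree at most $d$ is determined by its values at points with at most $d$ ones. Replace $q$ by the vector of its restrictions to all such values of the free variables. This removes the free variables and multiplies $\eta$ by at most $(m+1)^d$.

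For disjoint sets $S,S'$ of equal size within a family, let $\nabla_{S,S'}q$ be the value of $q$ with $S$ set to one and $S'$ to zero, minus its value with the roles reversed. This is a function of the remaining variables. Say that $q$ has \emph{level $e$} if it is annihilated by every product of $e+1$ operators $\nabla_{k,l}$ on disjoint pairs of single variables. Each such operator lowers the degree, so $q$ has level $d$. Level $0$ is the desired conclusion. It suffices to lower the level from $e$ to $e-1$, keeping a prescribed number $L'$ of blocks per family, when $M\geq\poly(m,\eta,L')$, and to do this $d$ times.

Let $q$ have level $e\geq1$. Index each family by $\{1,\ldots,M\}$, and reserve $2d$ indices: anchors $o_1,\ldots,o_d$ and $d$ spares. Apply to $q$ a product of $e$ operators $\nabla_{k,l}$ on disjoint pairs that avoid the spares. The result is symmetric in the remaining variables of each family. It is therefore a polynomial of degree at most $d$ in the vector $t$ of family totals, where each pair contributes one to the total of its family. Any such polynomial is determined by the at most $(m+1)^d$ values obtained by switching on at most $d$ spares, with the other variables fixed.

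For a tuple of families $\phi=(\phi_1,\ldots,\phi_e)$ and distinct unreserved indices $k_1,\ldots,k_e$, let $B_\phi(k_1,\ldots,k_e)$ be this polynomial for the pairs $(k_i,o_i)$ in family $\phi_i$. Set it to zero when indices repeat, and extend multilinearly. On points where exactly one of $x_k,x_l,x_{o_i}$ equals one, $\nabla_{k,l}=\nabla_{k,o_i}-\nabla_{l,o_i}$. Also $\nabla_{S,S'}$ telescopes into operators $\nabla_{k,l}$ without changing the totals. Hence, for disjointly supported swaps $S_i-S_i'$ of unreserved indices, with the $i$th read in family $\phi_i$,
\begin{equation}
\label{eq:swap}
\nabla_{S_1,S_1'}\cdots\nabla_{S_e,S_e'}\,q=B_\phi(S_1-S_1',\ldots,S_e-S_e')(t).
\end{equation}

The value of $B=(B_\phi)_\phi$ at these swaps is thus determined by the sizes $|S_i|$ and by at most $2^em^e(m+1)^d$ values of $q$. The binary logarithm of its number of values is at most $e\log_2M+2^em^e(m+1)^d\eta$. The dependence on $M$ is only logarithmic, so for $M\geq\poly(m,\eta,L')$ Lemma \ref{lem:forms} provides $mL'$ blocks of indices. Give $L'$ of them to each family, using no block twice. By \eqref{eq:array} and \eqref{eq:swap}, $q$ has level $e-1$ on these blocks.
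\end{proof}

\section*{Appendix 3}
We now prove Theorem \ref{thm:sums}(b). Fix $r\geq2$ and define, in order,
\begin{gather*}
D=dr^2,\quad R_0=4D^d+1,\quad R=d^2r^2R_0,\quad L=R+(D+1)dr^4,\quad m=r^2R(d+L),\\
\eta_0=\big\lceil\log_2\big(1+r^2m^{2+drm^d}\big)\big\rceil,\qquad \eta=r^2\{d(r^2R+1)+1\}^d\eta_0.
\end{gather*}
Let $M$ be the family size that Lemma \ref{lem:symm} requires for $m,\eta,L$, and let $M_0$ be given by Lemma \ref{lem:kernel}. Put
\[
w=r^2Rd(M+1),\qquad K_1=(r^4R+r^2R+1)w+dM_0.
\]
All these numbers are bounded by polynomials in $r$. It therefore suffices to derive a contradiction from a spike $f=\sum_jc_je^{q_j}$ with at most $r$ terms on $K>rK_1$ sources. Here $c_j\neq0$, $\deg q_j\leq d$ and $q_j(0)=0$.

\medskip\noindent\emph{Step 1: merging similar terms.}
Suppose that, for some pair $i\neq j$, a set of at most $K_1$ sources meets every monomial of $q_i-q_j$. Delete those sources and combine the two terms, dropping the result if its coefficient is zero. Repeat while possible. This happens fewer than $r$ times, so some source remains, and $f$ is still a spike. At least two terms therefore remain, and no $K_1$ sources meet all monomials of any $q_i-q_j$. The $c_j$ are fixed from now on.

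\medskip\noindent\emph{Step 2: a finite set of values.}
For $1\leq m'\leq m$, consider nonzero complex unknowns $b_{j,T}$, where $T\subseteq\{1,\ldots,m'\}$ and $1\leq|T|\leq d$. Put $v_j(x)=c_j\prod_{T\subseteq x}b_{j,T}$, and let $Y_{m'}$ be the algebraic set defined by
\begin{equation}
\label{eq:variety}
\sum_jv_j(x)=0\qquad(x\in\{0,1\}^{m'},\ x\neq0).
\end{equation}
By B\'ezout's inequality \citep{Heintz}, any system of equations of degree at most $\delta$ in $v$ unknowns defines a set with at most $\delta^v$ irreducible components. Here $\delta\leq m^d$ and $v\leq rm^d$. Let $E$ consist of the number $1$ and of the value of $b_{i,\{k\}}/b_{j,\{k\}}$ on each component on which that ratio is constant, over all $m',i,j,k$. Then $|E|\leq2^{\eta_0}$.

\medskip\noindent\emph{Step 3: wild and tame pairs.}
A \emph{witness} for a pair $i<j$ is a set $S$ of at most $w$ sources with $\exp\{q_i(S)-q_j(S)\}\notin E$. Witnesses are nonempty, since $1\in E$. If a pair has witnesses, and a set of at most $r^2Rw$ sources meets all of them, delete those sources. Repeat while possible. Each pair is treated at most once, so at most $r^4Rw$ sources are deleted. Call a pair \emph{tame} if it now has no witness, and \emph{wild} otherwise.

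Choose $R$ witnesses for each wild pair, all mutually disjoint. This can be done greedily, because they use at most $r^2Rw$ sources in total. For each tame pair, apply Lemma \ref{lem:kernel} $R$ times to $q_i-q_j$, each time restricted to the sources not yet used. All the kernels and petals together use at most $w$ sources. By Step 1 and the choice of $K_1$, no $dM_0$ sources meet all monomials of any of these restrictions. Each restriction therefore has the required $M_0$ disjoint monomials.

\medskip\noindent\emph{Step 4: making the tame pairs symmetric.}
The chosen sets contain at most $(r^2R+1)w$ sources. Any subset of these sources splits into $d(r^2R+1)$ pieces, possibly empty, of size at most $w/d$. The value of $q_i-q_j$ on the subset is a fixed linear combination of its values on unions of at most $d$ pieces. For a tame pair, each of the latter values has its exponential in $E$. Hence the vector of all tame differences $q_i-q_j$ takes at most $2^\eta$ values on subsets of the chosen sources.

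Regard each chosen witness and each single source of a kernel as a free variable. Regard the $M$ petals of each kernel as a family. Lemma \ref{lem:symm} gives $L$ blocks of petals in each family such that every tame difference is symmetric within each family. Pass to these blocks and the free variables. This leaves $m'$ variables $x$, with $R\leq m'\leq m$, of which we denote the free ones by $z$.

Let $\phi$ be one of the $R$ families of a tame pair $i<j$. Let $g_\phi(z)$ be the change in $q_i-q_j$ when one block of $\phi$ is switched on, the other blocks of all families being off. By symmetry, the choice of block does not matter. If $C_\phi$ is the kernel, the coefficient of $z^{C_\phi}$ in $g_\phi$ is the sum in Lemma \ref{lem:kernel}, and so is nonzero. A generic real linear combination $g_{ij}$ of these $R$ polynomials therefore has all the monomials $z^{C_\phi}$. The kernels are disjoint, so $g_{ij}$ remains nonzero after the deletion of fewer than $R$ variables. The same holds for $g_0=x_1+\cdots+x_{m'}$.

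\medskip\noindent\emph{Step 5: separating the wild pairs.}
We use Wronskians over a function field, in the manner of \citet{BM}. The restricted spike gives a point $b^*\in Y_{m'}$. Let $Z$ be an irreducible component containing $b^*$. If variable $k$ is a chosen witness for $i<j$, then $b_{i,\{k\}}/b_{j,\{k\}}$ is not constant on $Z$, since its value at $b^*$ is outside $E$. For each such ratio, some $\C$-derivation of the function field $\C(Z)$ does not annihilate it. A generic combination $\partial$ of these derivations annihilates none of them. Define
\[
\ell_j(x)=\sum_T\frac{\partial b_{j,T}}{b_{j,T}}\,x^T\ \in\ \C(Z)[x],
\]
so that $\ell_j(0)=0$ and $\partial v_j(x)=\ell_j(x)v_j(x)$ at each binary point. For a wild pair, $\ell_i-\ell_j$ has at least $R$ linear monomials.

Consider the at most $r^2$ polynomials $\ell_i-\ell_j$, $g_{ij}$ and $g_0$. Suppose that one of them is nonconstant and its leading form lacks $R_0$ disjoint monomials. Delete the variables in a maximal disjoint collection of the monomials of that form, which lowers the degree. Repeat while possible. In all, fewer than $r^2\cdot d\cdot dR_0=R$ variables are deleted. Thus $g_0$ and the $g_{ij}$ are still nonzero, and $\ell_i\neq\ell_j$ for each wild pair. Each family retains at least $(D+1)dr^4$ blocks.

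Partition the terms into groups $I_1,\ldots,I_n$ according to equality of the restricted $\ell_j$, and let $\lambda_a$ be the common polynomial in $I_a$. Every pair within a group is tame. Put $f_a(x)=\sum_{j\in I_a}v_j(x)$, so that $\partial f_a(x)=\lambda_a(x)f_a(x)$. Let $\partial$ act on the coefficients of polynomials, and set
\[
W=W(\lambda_1,\ldots,\lambda_n)=\det\big[(\partial+\lambda_a)^{i}1\big]_{0\leq i<n,\ 1\leq a\leq n}.
\]
Applying $\partial^i$ to \eqref{eq:variety}, for $0\leq i<n$, gives a homogeneous linear system in the $f_a(x)$ with determinant $W(x)$. So at each binary point $x\neq0$ with $W(x)\neq0$, every $f_a(x)$ vanishes on $Z$, and in particular at $b^*$.

We claim that $W$ has the same leading form as $\prod_{a<a'}(\lambda_{a'}-\lambda_a)$. Extend degrees and leading forms to rational functions of $x$ by taking quotients. Now $W$ is the Wronskian of elements with logarithmic derivatives $\lambda_a$, divided by their product. Dividing these elements by the first and differentiating gives
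\[
W(\lambda_1,\ldots,\lambda_n)=W(\tilde\lambda_2,\ldots,\tilde\lambda_n)\prod_{a=2}^n(\lambda_a-\lambda_1),\qquad
\tilde\lambda_a=\lambda_a-\lambda_1+\frac{\partial(\lambda_a-\lambda_1)}{\lambda_a-\lambda_1}.
\]
The last fraction has degree at most zero, whereas each $\lambda_{a'}-\lambda_a$ has positive degree. Thus $\tilde\lambda_{a'}-\tilde\lambda_a$ has the same leading form as $\lambda_{a'}-\lambda_a$, and the claim follows by induction on $n$.

Let $V=Wg_0\prod g_{ij}$, with the product over tame pairs. It has degree at most $D$, and by Lemma \ref{lem:product} its leading form has a square-free monomial. This monomial survives the substitutions $x_k^2=x_k$, so $V$ is nonzero at some binary point. Fix the free variables at their values $z^*$ at that point. Then $V$ is not identically zero as a function of the family variables, $g_{ij}(z^*)\neq0$ for every tame pair, and
\begin{equation}
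\label{eq:split}
\sum_{j\in I_1}c_je^{q_j(x)}=0\quad\text{whenever }V(x)\neq0.
\end{equation}

\medskip\noindent\emph{Step 6: separating the tame pairs.}
Choose $j_0\in I_1$. By Step 4, for $j\in I_1$ the difference $q_j-q_{j_0}$ at $z^*$ equals a real polynomial $P_j(t)$, of degree at most $d$, in the vector $t$ of family totals. By \eqref{eq:split}, $F(t)=\sum_{j\in I_1}c_je^{P_j(t)}$ vanishes at the totals of each point where $V\neq0$.

A polynomial of degree at most $D$ has alternating sum zero on any face of the binary cube of dimension $D+1$. So if it is nonzero at a point with more than $D$ zeros, it is nonzero at another point with between $1$ and $D+1$ more ones. The same is true with zeros and ones exchanged. Starting from a point where $V\neq0$ and varying a single family, we thus find points with $V\neq0$ and at least $dr^4$ different totals for that family.

It follows that $F$ vanishes for all real $t$, by induction on the number of families. With no families this is immediate. Otherwise, fix the first family at each of the $dr^4$ configurations just found. In each case $V$ is not identically zero in the other families, so by induction $F$ vanishes identically in their totals. Lemma \ref{lem:zeros}, applied in the first total, then gives $F\equiv0$.

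Exponentials of real polynomials with pairwise nonconstant differences are linearly independent, as one sees by restricting to a generic line. Since $I_1$ is nonempty and each $c_j\neq0$, some pair $i<j$ in $I_1$ has $P_i-P_j$ constant. This pair is tame, and at $z^*$ the difference $q_i-q_j$ does not depend on the family variables. Hence $g_\phi(z^*)=0$ for each of its families, and so $g_{ij}(z^*)=0$. This contradicts Step 5 and completes the proof. \qed

\end{document}
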